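\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{physics}
\usepackage[colorlinks]{hyperref}

\newcommand{\IPR}{\mathrm{IPR}}

\begin{document}

\title{One trial state bounds the gap of quantum enhanced Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In quantum-enhanced Markov chain Monte Carlo, a quench suggests each move and a classical rule decides whether to make it. Orfi and Sels showed that, for long quenches, the spectral gap is limited by the inverse participation ratio of the classical configurations in the quench eigenbasis, so that a fully ergodic quench does no better than uniform guessing. We give a shorter, self-contained proof of their bound. It evaluates the energy of one trial state and applies the Cauchy--Schwarz inequality once. The proof quotes no theorem on Markov chains, needs no auxiliary distributions over eigenstates, and uses neither the Metropolis formula nor an ordering of the energies. The bound therefore holds for every partition of the configurations and every acceptance rule obeying detailed balance. Its constant is unchanged and is optimal.
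\end{abstract}

\maketitle

\section{Introduction}

Many computations in statistical physics, optimization and machine learning call for samples from a Boltzmann distribution,
\begin{equation}
\pi(x)=\frac{e^{-\beta H_c(x)}}{\mathcal Z},\qquad x\in\{\pm1\}^N,
\end{equation}
where $H_c$ is a classical energy and $T=1/\beta>0$ is the temperature. Quantum walks and quantum simulated annealing can accelerate this task~\cite{szegedy,somma}, at the price of long coherent computations. Layden \emph{et al.}~\cite{layden} proposed a method suited to noisy hardware, in which the quantum device only suggests the moves of a classical Markov chain. Its dependence on the quench parameters has since been examined numerically~\cite{christmann}.

Orfi and Sels established two limits on this method. In Ref.~\cite{marked} they excluded a speedup for an unstructured problem. In Ref.~\cite{OS} they bounded the long-time spectral gap, for any $H_c$, by inverse participation ratios (IPRs). That derivation starts from the bottleneck inequality, quoted from Ref.~\cite{LP}. It evaluates the Metropolis flow across a cut ordered by energy, rewrites the flow as the overlap of two distributions over eigenstates, bounds the overlap by their purities, and bounds each purity by an average IPR. Recent work on adiabatically dressed proposals starts from the same inequality and the same type of cut~\cite{dressed}. We know of no other derivation of the IPR bound.

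Here we prove the bound in two steps. The probability of leaving a set of configurations is the energy of a trial state, and one Cauchy--Schwarz inequality bounds this probability by IPRs. The tools are classical, and the original argument is itself elementary, so the gain lies in fewer steps and fewer hypotheses. The overlap, purity and free energy forms of the bound follow as well, as does the absence of an advantage for ergodic quenches. The model-specific results of Ref.~\cite{OS}, on the Ising chain and on spin glasses, are not revisited.

\section{Algorithm Overview}

From the configuration $x$, the algorithm prepares $\ket{x}$, evolves it for a time $t$ under
\begin{equation}\label{eq:H}
H=H_c+h\sum_{i=1}^N\sigma_i^x,
\end{equation}
and measures every spin. The outcome is $y$ with probability $Q_t(y|x)=|\bra{y}e^{-iHt}\ket{x}|^2$, which is symmetric in $x$ and $y$ because $H$ is real and symmetric.

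Let $\{\ket{n}\}$ be an orthonormal eigenbasis of $H$, and write $p_x(n)=|\braket{n}{x}|^2$. The long-time proposal of Ref.~\cite{OS} and the IPR are
\begin{align}
Q(y|x)&=\sum_n p_x(n)\,p_y(n),\label{eq:Q}\\
\IPR(x)&=\sum_n p_x(n)^2.\label{eq:IPR}
\end{align}
For a nondegenerate spectrum, $Q$ is the time average of $Q_t$. Appendix~\ref{app:time} verifies this and covers degenerate spectra. In what follows, $\{\ket{n}\}$ may be any orthonormal basis.

A proposal is accepted with some probability $A(y|x)$, the standard choice being the Metropolis rule $A(y|x)=\min\{1,\pi(y)/\pi(x)\}$. The transition matrix has entries $P(x,y)=Q(y|x)A(y|x)$ for $y\ne x$, and its diagonal makes each row sum to one. We assume only that $P$ is a stochastic matrix with
\begin{align}
\pi(x)P(x,y)&=\pi(y)P(y,x),\label{eq:db}\\
P(x,y)&\le Q(y|x)\qquad (y\neq x).\label{eq:dom}
\end{align}
This is the class of chains considered by Peskun~\cite{peskun}, and it includes the Metropolis chain.

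List the eigenvalues of $P$ with multiplicity as $\lambda_1=1,\lambda_2,\dots,\lambda_{2^N}$. The rate of convergence to $\pi$ is governed by the spectral gap,
\begin{equation}
\delta=1-\max_{j\ge2}|\lambda_j|.
\end{equation}

\section{Trial State Analysis}\label{sec:main}

Split the configurations into any two nonempty sets $B$ and $B^c$. Write $\pi_B(x)=\pi(x)/\pi(B)$ for the Boltzmann distribution conditioned on $B$, and $\overline\pi(B^c)=\pi(B^c)/|B^c|$ for the mean weight of a configuration outside it.

The matrix $M(x,y)=\sqrt{\pi(x)/\pi(y)}\,P(x,y)$ is similar to $P$, and it is symmetric by Eq.~\eqref{eq:db}. Thus $1-M$ is a Hamiltonian in which $\ket{\phi}=\sum_x\sqrt{\pi(x)}\ket{x}$ has energy zero and all the other levels have energy at least $\delta$. The normalized trial state
\begin{equation}
\ket{\psi}=\sum_{x\in B}\sqrt{\pi_B(x)}\ket{x}
\end{equation}
has weight $|\braket{\phi}{\psi}|^2=\pi(B)$ on $\ket{\phi}$, leaving weight $\pi(B^c)$ on those other levels. Hence
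\begin{equation}\label{eq:escape}
\begin{split}
\delta\,\pi(B^c)&\le\bra{\psi}(1-M)\ket{\psi}\\
&=1-\sum_{x,y\in B}\pi_B(x)P(x,y)\\
&=\sum_{x\in B,\;y\in B^c}\pi_B(x)P(x,y).
\end{split}
\end{equation}

Now insert Eqs.~\eqref{eq:dom} and \eqref{eq:Q}, and apply the Cauchy--Schwarz inequality to the whole sum over $x\in B$, $y\in B^c$ and $n$:
\begin{equation}\label{eq:CS}
\begin{split}
&\delta\,\pi(B^c)\le\sum_{x,y,n}\pi_B(x)\,p_x(n)\,p_y(n)\\
&\quad\le\sqrt{\sum_{x,y,n}\pi_B(x)p_x(n)^2}\,
\sqrt{\sum_{x,y,n}\pi_B(x)p_y(n)^2}.
\end{split}
\end{equation}
The sum under the first root is $|B^c|\sum_{x\in B}\pi_B(x)\IPR(x)$, and the sum under the second is $\sum_{y\in B^c}\IPR(y)$. Dividing by $\pi(B^c)=|B^c|\,\overline\pi(B^c)$ completes the proof. \emph{For every chain obeying Eqs.~\eqref{eq:db} and \eqref{eq:dom}, at every temperature and for every nonempty proper subset $B$,}
\begin{equation}\label{eq:main}
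\delta\le\frac{1}{\overline\pi(B^c)}
\sqrt{\sum_{x\in B}\pi_B(x)\IPR(x)\sum_{y\in B^c}\frac{\IPR(y)}{|B^c|}}.
\end{equation}
This is the main result of Ref.~\cite{OS}, Eq.~(17) there, where it is stated for the Metropolis rule and for $B$ lying above $B^c$ in energy.

The estimate of an energy by a ground-state overlap in Eq.~\eqref{eq:escape} is Eckart's~\cite{eckart}, applied to the familiar Hamiltonian form of a reversible chain~\cite{somma}. A closely related argument proves Hoffman's bound in graph theory~\cite{haemers}. Equation~\eqref{eq:escape} is equivalent to the bottleneck inequality, which is thus proved here instead of being quoted. The Dirichlet form and the centred test function of the textbook proof~\cite{LP} are not needed. In Eq.~\eqref{eq:CS}, keeping all three indices together makes the IPRs appear at once, replacing the three applications of Cauchy--Schwarz in Ref.~\cite{OS}, one for the overlap and one for each purity.

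Although the proof bypasses the intermediate bounds of Ref.~\cite{OS}, they can be read off from it. The triple sum in the first line of Eq.~\eqref{eq:CS} equals $|B^c|\sum_nf(n)g(n)$, where
\begin{equation}
f(n)=\sum_{x\in B}\pi_B(x)p_x(n),\quad
g(n)=\sum_{y\in B^c}\frac{p_y(n)}{|B^c|}.
\end{equation}
Applying Cauchy--Schwarz in $n$ alone gives
\begin{equation}\label{eq:overlap}
\delta\le\frac{\sum_nf(n)g(n)}{\overline\pi(B^c)}
\le\frac{e^{-(S_f+S_g)/2}}{\overline\pi(B^c)},
\end{equation}
with the R\'enyi entropies $S_f=-\ln\sum_nf(n)^2$ and $S_g=-\ln\sum_ng(n)^2$. Next, let $E_c$ be the unweighted mean of $H_c$ over $B^c$, and let $F_\beta=-T\ln\mathcal Z$. The arithmetic mean $\overline\pi(B^c)$ is at least the geometric mean $e^{\beta(F_\beta-E_c)}$, so
\begin{equation}\label{eq:free}
\delta\le e^{-\beta(F_\beta-F_c)},\quad F_c=E_c-\tfrac{T}{2}(S_f+S_g).
\end{equation}
These are the bounds in Eqs.~(12), (15) and (19) of Ref.~\cite{OS}. The manipulations in this paragraph are the ones used there, and they now apply to every $B$.

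\section{Performance}

Ruling out an advantage requires a classical gap for comparison. Throughout this section, $x_0$ is any ground state of $H_c$, not necessarily unique, and $B^c=\{x_0\}$.

\subsection{Uniform Proposal}

Let $P_u$ be the Metropolis chain with $Q(y|x)=2^{-N}$, and let $\delta_u$ be its gap. This gap is a special case of Liu's result on independence samplers~\cite{liu}. For completeness we derive it with Doeblin's standard minorization argument.

Put $\epsilon=2^{-N}/\pi(x_0)$. Since $x_0$ maximizes $\pi$,
\begin{equation}
P_u(x,y)\ge2^{-N}\min\left\{1,\frac{\pi(y)}{\pi(x)}\right\}\ge\epsilon\,\pi(y)
\end{equation}
for all $x$ and $y$, including $x=y$. The matrix $P_u(x,y)-\epsilon\pi(y)$ has nonnegative entries and row sums $1-\epsilon$, so none of its eigenvalues exceeds $1-\epsilon$ in modulus. It agrees with $P_u$ on functions of zero mean under $\pi$, where $P_u$ has the eigenvalues $\lambda_2,\dots,\lambda_{2^N}$. Therefore $\delta_u\ge\epsilon$.

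Conversely, the uniform proposal is Eq.~\eqref{eq:Q} for the joint eigenbasis of the $\sigma_i^x$, in which $p_x(n)=\IPR(x)=2^{-N}$. Equation~\eqref{eq:main} then reads $\delta_u\le\epsilon$. Together these give
\begin{equation}\label{eq:unif}
\delta_u=\frac{2^{-N}}{\pi(x_0)}.
\end{equation}
In particular, this basis turns Eq.~\eqref{eq:main} into an equality for every $H_c$ and every temperature, so the constant in the bound cannot be lowered.

\subsection{Ergodic Quenches}

For a general quench, dividing Eq.~\eqref{eq:main} by Eq.~\eqref{eq:unif} bounds the speedup,
\begin{equation}
\frac{\delta}{\delta_u}\le2^N\sqrt{\IPR(x_0)\sum_{x\ne x_0}\pi_B(x)\IPR(x)}.
\end{equation}
If every configuration has $\IPR(x)\le K2^{-N}$, then
\begin{equation}\label{eq:noadv}
\delta\le K\delta_u.
\end{equation}
The fully ergodic quench of Ref.~\cite{OS} is the case $K=1$, for which there is no advantage over the uniform proposal. The value $2^{-N}$ quoted there for the gap should be read up to the factor $1/\pi(x_0)$ in Eq.~\eqref{eq:unif}, which tends to the number of ground states as $T\to0$. Equation~\eqref{eq:noadv} also shows that exact delocalization is unnecessary: whenever $K=2^{o(N)}$, the quench cannot improve the exponential scaling of the gap.

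\section{Conclusion}

The IPR bound of Orfi and Sels rests on three facts, each used once. Detailed balance makes the chain a Hamiltonian with a known zero-energy state. A move must be proposed before it is made. Finally, the long-time proposal is an inner product of vectors whose squared lengths are the IPRs.

Any proposal with this last property obeys the same bound. One example is the long-plateau limit of the dressed protocol of Ref.~\cite{dressed}, where $p_x(n)=|\bra{n}U_1\ket{x}|^2$ and $U_1$ is the evolution during the ramp. As in Ref.~\cite{OS}, the result is an upper bound only. It does not decide whether a given Hamiltonian is ergodic, and it does not guarantee a speedup for one that is not.

\begin{thebibliography}{99}

\bibitem{szegedy} M. Szegedy, Quantum speed-up of Markov chain based algorithms, in \emph{45th Annual IEEE Symposium on Foundations of Computer Science} (2004), pp.~32--41.

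\bibitem{somma} R. D. Somma, S. Boixo, H. Barnum, and E. Knill, Quantum simulations of classical annealing processes, Phys. Rev. Lett. \textbf{101}, 130504 (2008).

\bibitem{layden} D. Layden \emph{et al.}, Quantum-enhanced Markov chain Monte Carlo, Nature \textbf{619}, 282 (2023).

\bibitem{christmann} J. Christmann, P. Ivashkov, M. Chiurco, and G. Mazzola, From quantum-enhanced to quantum-inspired Monte Carlo, Phys. Rev. A \textbf{111}, 042615 (2025).

\bibitem{marked} A. Orfi and D. Sels, Bounding the speedup of the quantum-enhanced Markov-chain Monte Carlo algorithm, Phys. Rev. A \textbf{110}, 052414 (2024).

\bibitem{OS} A. Orfi and D. Sels, Quantum enhanced Markov chains require fine-tuned quenches, arXiv:2408.07881 (2024); see also Barriers to efficient mixing of quantum-enhanced Markov chains, Phys. Rev. A \textbf{110}, 052434 (2024). Equation numbers refer to the arXiv version.

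\bibitem{LP} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. (American Mathematical Society, 2017), Chap.~13.

\bibitem{dressed} W. T. Hsieh, A. Orfi, and D. Sels, Adiabatic dressing of quantum enhanced Markov chains, arXiv:2603.28076 (2026).

\bibitem{peskun} P. H. Peskun, Optimum Monte-Carlo sampling using Markov chains, Biometrika \textbf{60}, 607 (1973).

\bibitem{eckart} C. Eckart, The theory and calculation of screening constants, Phys. Rev. \textbf{36}, 878 (1930).

\bibitem{haemers} W. H. Haemers, Hoffman's ratio bound, arXiv:2102.05529 (2021).

\bibitem{liu} J. S. Liu, Metropolized independent sampling with comparisons to rejection sampling and importance sampling, Stat. Comput. \textbf{6}, 113 (1996).

\bibitem{godsil} C. Godsil, Average mixing of continuous quantum walks, J. Combin. Theory Ser. A \textbf{120}, 1649 (2013).

\bibitem{cggz} G. Coutinho, C. Godsil, K. Guo, and H. Zhan, A new perspective on the average mixing matrix, arXiv:1709.03591 (2017), Theorem~3.1.

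\end{thebibliography}

\onecolumngrid
\appendix

\section{Time Averages and Degenerate Spectra}\label{app:time}

Choose a real orthonormal eigenbasis of the Hamiltonian in Eq.~\eqref{eq:H}, with energies $E_n$, and set $p_x(n,m)=\braket{n}{x}\braket{m}{x}$. Expanding the propagator gives
\begin{equation}
Q_t(y|x)=\sum_{n,m}e^{-i(E_n-E_m)t}\,p_x(n,m)\,p_y(n,m).
\end{equation}
The oscillating terms average to zero, so
\begin{equation}\label{eq:avg}
\lim_{\tau\to\infty}\frac1\tau\int_0^\tau Q_t(y|x)\,dt=\sum_{n,m:\;E_n=E_m}p_x(n,m)\,p_y(n,m).
\end{equation}
This is the average mixing matrix of a continuous quantum walk, whose representation by inner products is known~\cite{godsil,cggz}.

For a nondegenerate spectrum, Eq.~\eqref{eq:avg} is Eq.~\eqref{eq:Q}. In general it has the same form, with the pairs $(n,m)$ of equal energy as the summation index. Equation~\eqref{eq:CS} holds for real numbers $p_x$ of either sign. Hence Eq.~\eqref{eq:main} is valid for the exact time-averaged proposal of a degenerate Hamiltonian, once $\IPR(x)$ is replaced by
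\begin{equation}\label{eq:degIPR}
\sum_{n,m:\;E_n=E_m}p_x(n,m)^2=\sum_E\bra{x}\Pi_E\ket{x}^2,
\end{equation}
where $\Pi_E$ projects onto the eigenspace of energy $E$.

The same proof bounds the time average of the gap. Let $\delta_t$ be the gap of the Metropolis chain with proposal $Q_t$, a continuous function of $t$. Equation~\eqref{eq:escape} applies to each of these chains and gives
\begin{equation}
\delta_t\,\pi(B^c)\le\sum_{x\in B,\;y\in B^c}\pi_B(x)\,Q_t(y|x).
\end{equation}
The right side is linear in $Q_t$, so its time average is the triple sum in Eq.~\eqref{eq:CS}. It follows that $\limsup_{\tau\to\infty}\tau^{-1}\int_0^\tau\delta_t\,dt$ is also bounded by the right side of Eq.~\eqref{eq:main}, with Eq.~\eqref{eq:degIPR} in the degenerate case. This conclusion does not require the concavity of the gap established in Appendix~A of Ref.~\cite{OS}.

\end{document}
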